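# On Comparing Integers with Few Neurons and Ternary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** One threshold gate with exponentially large weights can decide whether two $n$-bit integers satisfy $X\ge Y$ (COMPARISON). With polynomial weights, both COMPARISON and EQUALITY need $\Theta(n/\log n)$ gates. Kilic, Sima and Bruck attained this size for EQUALITY with weights in $\{-1,0,1\}$. We prove the same for COMPARISON, for which the smallest constant weight circuits known to us had linear size. Our circuit is exact on all inputs and has depth $O(\log\log n)$. Its weights are chosen by the probabilistic method, and its inputs feed gates at many depths. Consequently, for every weight bound $1\le W\le 2^n$, the optimal size of COMPARISON at unrestricted depth is $\Theta(n/\log(nW))$.

We also prove a limit on this kind of weight reduction. If only the first layer may read the inputs, then deciding $X+Y\ge Z$ or $X+Y=Z$ with constant weights requires $\Omega(n)$ gates at any depth, although $O(n/\log n)$ gates suffice with weights at most $n$.

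## I. Introduction

Let $X$ and $Y$ be $n$-bit integers with binary expansions $x$ and $y$, most significant bit first, and let $z=x-y\in\{-1,0,1\}^n$. The function $\mathrm{EQ}(X,Y)$ tests whether $z=0$. The function $\mathrm{COMP}(X,Y)=\mathbf 1\{X\ge Y\}$ equals $0$ exactly when the first nonzero entry of $z$ is $-1$. How many neurons does COMP need if each may only add and subtract its inputs?

As a first attempt, compute $z_i^+=\mathbf 1\{z_i\ge1\}$ and $z_i^-=\mathbf 1\{-z_i\ge1\}$ for every $i$. Then

$$
g_i=\mathbf 1\Big\{z_i^--\sum_{j<i}z_j^+\ge1\Big\},\qquad \mathrm{COMP}(X,Y)=\mathbf 1\Big\{-\sum_i g_i\ge0\Big\}. \tag{1}
$$

This takes $3n+1$ gates with weights $\pm1$. With weights up to $2^{L-1}$, a single gate compares two blocks of $L$ bits, and the size drops to $3\lceil n/L\rceil+1$. Taking $L=\lceil\log n\rceil$ saves a logarithmic factor at the price of weights of order $n$. We show that this price is unnecessary. All logarithms have base 2.

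### A. Threshold Circuits and Weight Reduction

A *gate* computes $\mathbf 1\{\sum_i w_iu_i\ge b\}$, where the $u_i$ are distinct input bits or outputs of earlier gates, and the weights $w_i$ and bias $b$ are integers. In particular, parallel wires cannot be used to imitate a large weight. The *size* of a circuit is its number of gates. The circuit has *weight size* $W$ if all $|w_i|\le W$. Circuits with $W=1$, and vectors or matrices over $\{-1,0,1\}$, are called *ternary*.

Linear size depth-3 circuits for COMP go back to Siu, Roychowdhury and Kailath [13]. Roychowdhury, Orlitsky and Siu [11] showed that $\Theta(n/\log n)$ is the optimal size with polynomial weights. In depth 2, Amano and Maruoka [2] obtained $O(n^3/\log n)$ gates.

Kilic, Sima and Bruck [7] set the goal of replacing polynomial weights by constant weights while losing only a constant factor in size. They met it for EQ. For COMP, they reduced the weight size in depth 2 from $O(n^2)$ to $O(n)$, with the same $O(n^3/\log n)$ gates. To our knowledge, no constant weight circuit for COMP of size $o(n)$ was known at any depth.

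### B. From EQ Matrices to Graded Matrices

An *EQ matrix* [7] is an integer matrix $E$ such that $Ez\ne0$ for every nonzero ternary $z$. Ternary EQ matrices with $k$ columns and $O(k/\log k)$ rows exist for every $k\ge2$. This follows from [7, Theorem 1], and also from the coin-weighing constructions of Lindström [8] and of Cantor and Mills [4].

Cut $z$ into segments of length $k$. EQ matrices identify the first nonzero segment with $O(n/\log k)$ gates. The difficulty is to read that segment. A gate outputs one bit, so reading a segment in full takes $\Omega(k)$ gates, and we cannot afford that for every segment.

We therefore let about $\log k$ consecutive segments share their gates. The segments before the first nonzero one contribute nothing to these gates. The later ones act as noise, which would ordinarily be suppressed by giving them smaller weights. We give them *sparser* weights instead.

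This yields only an approximation of the segment. We subtract the approximation and measure again, and the following definition describes one such step. Here $\operatorname{sgn}(0)=1$, $\operatorname{round}(t)=\lfloor t+1/2\rfloor$, and $\operatorname{clip}$ truncates to $[-1,1]$. All three act entrywise.

**Definition 1.** Let $1\le T\le S\le k$. A matrix $A=[A_1\ \cdots\ A_\ell]$ with blocks $A_j\in\{-1,0,1\}^{m\times k}$ is *$(S,T)$-graded* if there are vectors $\tau_j\in[-32k,32k]^m$ and numbers $\lambda_j>0$ with the following property for every $j$. Let $z=(z^{(1)},\dots,z^{(\ell)})$ be ternary with $z^{(1)}=\dots=z^{(j-1)}=0$, and let the ternary vector $\hat z$ differ from $z^{(j)}$ in at most $S$ positions. Then

$$
\hat z'=\operatorname{clip}\big(\hat z+\operatorname{round}(\lambda_jA_j^{\mathsf T}q)\big),\qquad q=\operatorname{sgn}(Az-A_j\hat z-\tau_j), \tag{2}
$$

differs from $z^{(j)}$ in fewer than $T$ positions.

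Several ingredients come from one-bit compressed sensing:

- estimation through $A^{\mathsf T}q$ (Plan and Vershynin [10]);
- uniformly random thresholds for non-Gaussian rows (Dirksen and Mendelson [6]);
- recentering the thresholds at the current estimate (Baraniuk, Foucart, Needell, Plan and Wootters [3]).

Decoding a strong signal while treating weaker ones as noise is the principle of superposition coding [5]. Our contribution is to produce the different signal strengths within the alphabet $\{-1,0,1\}$, with a worst-case guarantee, and to fit the whole decoder into an optimal number of ternary gates.

### C. Layered Circuits

We call a circuit *layered* if every gate that reads an input bit reads only input bits. Such gates form the *first layer*. The circuits in [7] and the circuit (1) are layered. Our COMP circuit is not, since (2) feeds the inputs and an estimate to the same gate. We show that, among layered circuits, the weight reduction of [7] already fails to extend from $X=Y$ to $X+Y=Z$.

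Our results are as follows; see also Table I.

- In Section II, we prove that graded matrices with few rows and many blocks exist.
- In Section III, we obtain ternary circuits for COMP of size $O(n/\kappa)$ and depth $O(\log\kappa)$, for every integer $2\le\kappa\le\frac12\log n$.
- In Section IV, we deduce that the optimal size of COMP at unrestricted depth is $\Theta(n/\log(nW))$ for all $1\le W\le2^n$.
- Also in Section IV, we prove that layered constant weight circuits for $X+Y\ge Z$ and $X+Y=Z$ need $\Omega(n)$ gates.

**Table I. Circuit sizes**

| Function | Weight size | Circuit type | Size | Source |
|---|---|---|---|---|
| EQ | $1$ | depth 2 | $\Theta(n/\log n)$ | [7] |
| COMP | $O(n)$ | depth 2 | $O(n^3/\log n)$ | [7] |
| COMP | $O(n)$ | depth 3 | $\Theta(n/\log n)$ | [11] |
| COMP | $1$ | depth 3 | $O(n)$ | [13], (1) |
| COMP | $1$ | depth $O(\log\log n)$ | $\Theta(n/\log n)$ | this work |
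| $X+Y\ge Z$ | $O(n)$ | layered | $O(n/\log n)$ | Appendix |
| $X+Y\ge Z$ | $O(1)$ | layered | $\Theta(n)$ | this work |

## II. Graded Matrices with Constant Alphabet Size

We first construct a single block with a prescribed strength $\sigma$. The interference that the block causes and the noise that it tolerates are both proportional to $\sigma$.

**Lemma 1.** *There is an absolute integer constant $C\ge1$ with the following property. Let $1\le T\le S\le k$ be integers with $k\ge2$, and put $R=S/T$. Let $1\le\sigma\le\sqrt T$ and $m\ge CR^2S\log(2k/S)$. Then there are $A\in\{-1,0,1\}^{m\times k}$, $\tau\in[-32k,32k]^m$ and $\lambda>0$ such that:*

*(i) $\|Az\|_1\le4(m+k)\,\sigma\sqrt{k/T}$ for every ternary $z$.*

*(ii) If $d\in\{-2,\dots,2\}^k$ has at most $S$ nonzero entries and $\eta\in\mathbb R^m$ satisfies $\|\eta\|_1\le2^{-22}m\sigma/R^2$, then*

$$
\operatorname{round}\big(\lambda A^{\mathsf T}\operatorname{sgn}(Ad+\eta-\tau)\big)
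$$

*differs from $d$ in fewer than $T$ positions.*

*Proof.* Set

$$
p=\sigma^2/T,\qquad \Lambda=32R\sigma,\qquad \lambda=\Lambda/(mp).
$$

Note that $p\le1$ and $\Lambda\le32k$. Let each entry of $A$ be $1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. Let each entry of $\tau$ be uniform in $[-\Lambda,\Lambda]$. All choices are independent. For $|\theta|\le1$, every entry of $A$ satisfies

$$
\mathbb E\,e^{\theta A_{gi}}=1+p(\cosh\theta-1)\le e^{p\theta^2}. \tag{3}
$$

We show that each of (i) and (ii) fails with probability at most $1/(2k)$.

*Proof of (i).* Fix $\varepsilon\in\{-1,1\}^m$ and a ternary $z$. Since $pk\ge\sigma^2\ge1$, we may use (3) with $\theta=(pk)^{-1/2}$. Markov's inequality gives

$$
\Pr\big(\varepsilon^{\mathsf T}Az>4(m+k)\sqrt{pk}\big)\le e^{m-4(m+k)}.
$$

There are $2^m3^k$ pairs $(\varepsilon,z)$, and $\sqrt{pk}=\sigma\sqrt{k/T}$. Thus (i) fails with probability at most $e^{-2(m+k)}\le1/(2k)$.

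*Proof of (ii).* Fix $d$, and fix a ternary test vector $v$ with exactly $T$ nonzero entries. For a row $a$ of $A$ with threshold $t$, write $U=a^{\mathsf T}d$ and $V=a^{\mathsf T}v$. Then

$$
\mathbb EV^2=\sigma^2,\qquad \mathbb E[UV]=p\,v^{\mathsf T}d,\qquad \mathbb EU^4\le3(4pS)^2+16pS\le64R^2\sigma^4. \tag{4}
$$

The noise $\eta$ may depend on $A$ and $\tau$, so we first remove it by a pointwise inequality. Put $h=\sigma/32$ and $B=8\Lambda$, write $r_+=\max(r,0)$, and define

$$
G=V\operatorname{sgn}(U-t)+2|V|\,\mathbf 1\{|U-t|\le h\}+2(|V|-B)_+ .
$$

For every real $\xi$,

$$
V\operatorname{sgn}(U+\xi-t)\le G+2B|\xi|/h. \tag{5}
$$

This is clear if $\xi$ leaves the sign unchanged. Otherwise $|U-t|\le|\xi|$, and the change of sign adds at most $2|V|$. If $|\xi|\le h$, the second term of $G$ covers this amount. If $|\xi|>h$, we use $2|V|\le2(|V|-B)_++2B|\xi|/h$.

Next we bound the expectations of the three terms of $G$, using $(|r|-c)_+\le r^2/(4c)$ for $c>0$. For fixed $a$, the mean of $\Lambda\operatorname{sgn}(U-t)$ is $U$ truncated to $[-\Lambda,\Lambda]$. This differs from $U$ by at most $U^2/(4\Lambda)$. By (4) and the Cauchy–Schwarz inequality,

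$$
\Lambda\,\mathbb E[V\operatorname{sgn}(U-t)]\le p\,v^{\mathsf T}d+\frac{\sigma\cdot8R\sigma^2}{4\Lambda}=p\,v^{\mathsf T}d+\frac{\sigma^2}{16}.
$$

For fixed $a$, the event $|U-t|\le h$ has probability at most $h/\Lambda$. Hence the second term contributes at most $2\sigma h=\sigma^2/16$ to $\Lambda\,\mathbb EG$. The third contributes at most $2\Lambda\sigma^2/(4B)=\sigma^2/16$. Therefore

$$
\Lambda\,\mathbb EG\le p\,v^{\mathsf T}d+3\sigma^2/16. \tag{6}
$$

We use Bernstein's inequality [14, Section 2.8] in the following form. If $\zeta_1,\dots,\zeta_m$ are independent copies of $\zeta$ and $\mathbb Ee^{|\zeta|/5}\le2e$, then for $0<\delta\le1$,

$$
\Pr\Big(\frac1m\sum_g\zeta_g>\mathbb E\zeta+\delta\Big)\le2e^{-c_0m\delta^2},
$$

where $c_0>0$ is absolute. It applies to $\zeta=G/\sigma$, because $|G|\le5|V|$ and (3) gives $\mathbb Ee^{|V|/\sigma}\le2e$. Let $G_g$ be the value of $G$ for row $g$, and take $\delta=1/(512R)$. By (6),

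$$
\frac\Lambda m\sum_{g=1}^mG_g\le p\,v^{\mathsf T}d+\frac{\sigma^2}{4} \tag{7}
$$

fails with probability at most $2\exp(-c_0m/(512R)^2)$.

The number of pairs $(d,v)$ is at most $(4ek/S)^{2S}\le(2k/S)^{7S}$. For large enough $C$, inequality (7) therefore holds for all pairs, except with probability at most $(2k/S)^{-S}\le1/(2k)$.

Assume that (7) holds for all pairs. Take $d$ and $\eta$ as in (ii), and let $q=\operatorname{sgn}(Ad+\eta-\tau)$. Sum (5) over the rows. Since $2\Lambda B/h=2^{19}R^2\sigma$, we get

$$
\frac\Lambda m\,v^{\mathsf T}A^{\mathsf T}q\le p\,v^{\mathsf T}d+\frac{\sigma^2}4+\frac{2^{19}R^2\sigma\|\eta\|_1}{m}\le p\,v^{\mathsf T}d+\frac{3\sigma^2}8 .
$$

Dividing by $p$ shows that every test vector satisfies

$$
v^{\mathsf T}(\lambda A^{\mathsf T}q-d)\le3T/8. \tag{8}
$$

Suppose that rounding is wrong in $T$ positions. In each of them, $\lambda A^{\mathsf T}q-d$ has absolute value at least $1/2$. Let $v$ carry the signs of these $T$ entries and vanish elsewhere. The left side of (8) is then at least $T/2$, a contradiction. ∎

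We now place blocks of geometrically decreasing strength side by side.

**Theorem 1.** *Let $k=2^\kappa$, and let $0\le u<u'\le\kappa$ be integers with $u'\le1+5u/4$. There is a $(k2^{-u},k2^{-u'})$-graded matrix with $m$ rows and $\ell$ blocks, where*

$$
m\le4C(u+1)2^{-u/2}k,\qquad \frac{\kappa}{120u'}\le\ell\le\kappa.
$$

*Proof.* Let $S=k2^{-u}$ and $T=k2^{-u'}$, so that $R=2^{u'-u}\le2^{1+u/4}$. Set

$$
m=CR^2S(u+1),\qquad \ell=1+\Big\lfloor\frac{\kappa-u'}{60u'}\Big\rfloor,\qquad \sigma_j=2^{30u'(\ell-j)}.
$$

The upper bounds on $m$ and $\ell$ are immediate. The lower bound on $\ell$ follows from $\ell\ge(\kappa-u')/(60u')$ if $u'\le\kappa/2$, and from $\ell\ge1$ otherwise. Since $1\le\sigma_j\le\sqrt T$, Lemma 1 supplies $A_j,\tau_j,\lambda_j$ of strength $\sigma_j$ for each $j$.

Let $j$, $z$ and $\hat z$ be as in Definition 1. Then

$$
Az-A_j\hat z=A_jd+\eta,\qquad d=z^{(j)}-\hat z,\qquad \eta=\sum_{i>j}A_iz^{(i)}.
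$$

We have $m+k\le2^{u+1}m$ because $m\ge S$. Also, $\sum_{i>j}\sigma_i\le2^{1-30u'}\sigma_j$. Property (i) gives

$$
\|\eta\|_1\le2^{\,4+u+u'/2-30u'}m\sigma_j\le2^{-22-2u'}m\sigma_j\le2^{-22}m\sigma_j/R^2,
$$

where the middle step uses $u<u'$ and $u'\ge1$.

By property (ii), $\operatorname{round}(\lambda_jA_j^{\mathsf T}q)$ differs from $d$ in fewer than $T$ positions. In every other position, $\hat z'$ equals $z^{(j)}$. ∎

As $u$ grows, the number of segments that can share the rows falls only like $1/u$, while the number of rows falls exponentially. For this reason all the correction steps together will cost only a constant multiple of the first.

## III. Application of Graded Matrices to Neural Circuits

**Theorem 2.** *For every integer $\kappa$ with $2\le\kappa\le\frac12\log n$, COMP on $n$-bit integers has a ternary circuit of size $O(n/\kappa)$ and depth $O(\log\kappa)$. The implied constants are absolute. In particular, size $O(n/\log n)$ is attained in depth $O(\log\log n)$.*

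*Proof.* Let $k=2^\kappa\le\sqrt n$. Cut $z=x-y$ into $N=\lceil n/k\rceil$ segments of length $k$, padding with zeros at the end. AND, OR and NOT are ternary gates, and we use them freely.

*Step 1: Finding the leading segment.* Let $E$ be a ternary EQ matrix with $k$ columns and $O(k/\kappa)$ rows. For each segment and each row of $E$, two gates test whether their inner product is at least $1$ or at most $-1$. The OR of all these gates for segment $i$ is a bit $o_i$, which equals $1$ exactly when the segment is nonzero. The gates

$$
f_i=\mathbf 1\Big\{o_i-\sum_{i'<i}o_{i'}\ge1\Big\}
$$

mark the first nonzero segment, which we call $z^*$. This step has size $O(n/\kappa)$ and constant depth. Assume for now that $z\ne0$.

*Step 2: Reading the leading segment.* Define

$$
u_0=0,\qquad u_{t+1}=\min\{\kappa,\ u_t+1+\lfloor u_t/4\rfloor\}.
$$

The sequence increases strictly until it reaches $\kappa$, which takes $O(\log\kappa)$ steps. The circuit runs one round for each step.

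It stores a single ternary estimate $\hat z$, as the $2k$ bits $\hat z_i^\pm=\mathbf 1\{\hat z_i=\pm1\}$. Before round $t$, the estimate will differ from $z^*$ in at most $k2^{-u_t}$ positions. The initial estimate $\hat z=0$ satisfies this for $t=0$.

In round $t$, take the matrix of Theorem 1 for $u=u_t$ and $u'=u_{t+1}$. Partition the segments into $M=\lceil N/\ell\rceil$ groups of $\ell$ consecutive segments, padding the last group with zeros. Write $z^{(r,j)}$ for segment $j$ of group $r$. The round has four parts.

(a) *Selectors.* Let $\gamma_r$ indicate that $z^*$ lies in group $r$, and let $\pi_j$ indicate that it occupies position $j$ within its group. Each of these bits is an OR of some of the $f_i$. Make $32k$ copies of every gate $\pi_j$, and compute all the bits $\pi_j\wedge\hat z_i^\pm$. This takes $M+O(k\ell)$ gates.

(b) *Measurements.* For each group $r$ and row $g$, use one gate

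$$
\beta_{r,g}=\mathbf 1\Big\{\sum_{j=1}^{\ell}\big(A_jz^{(r,j)}\big)_g-\sum_{j=1}^{\ell}\big(A_j(\pi_j\hat z)\big)_g-\sum_{j=1}^{\ell}\lceil(\tau_j)_g\rceil\,\pi_j\ge0\Big\}.
$$

This gate is ternary. The first sum uses each input bit at most once. The second uses each bit $\pi_j\wedge\hat z_i^\pm$ at most once. The third uses $|\lceil(\tau_j)_g\rceil|\le32k$ distinct copies of $\pi_j$. The gates of part (a) are shared by all groups.

(c) *Selection.* Compute $\beta_g=\bigvee_r(\gamma_r\wedge\beta_{r,g})$ with $mM+m$ gates. Suppose that $z^*$ is in position $j$ of group $r$. Rounding a threshold up does not affect its comparison with an integer. Hence $q=2\beta-\mathbf 1$ is exactly the sign vector in (2) for this group and position. The earlier segments of the group are zero, so Definition 1 applies.

(d) *Update.* For each position $j$, coordinate $i$ and $c\in\{\pm\frac12,\pm\frac32\}$, compute $\mathbf 1\{\lambda_j(A_j^{\mathsf T}q)_i\ge c\}$. This is one gate on the bits $\beta_g$ with weights $(A_j)_{gi}$, since $\lambda_j$ affects only the bias.

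The four results and the two bits $\hat z_i^\pm$ determine coordinate $i$ of (2) for position $j$. A constant number of gates computes its two bits and takes their AND with $\pi_j$. An OR over $j$ gives the new estimate. This part takes $O(k\ell)$ gates.

By Definition 1, the new estimate has fewer than $k2^{-u_{t+1}}$ errors. After the last round it has fewer than one error, so $\hat z=z^*$.

Each round has constant depth and size $O(mM+k\ell)$. Theorem 1 and $u'\le2(u+1)$ give

$$
mM\le\frac{mN}{\ell}+m=O\Big((u+1)^22^{-u/2}\,\frac n\kappa+k\Big).
$$

The values $u_t$ are distinct, and $\sum_{u\ge0}(u+1)^22^{-u/2}$ converges. All rounds together therefore use $O(n/\kappa+k\kappa\log\kappa)$ gates. This is $O(n/\kappa)$ because $k\le\sqrt n$.

*Step 3: The output.* Apply (1) to the bits $\hat z_i^\pm$, using $k+1$ gates. For $z\ne0$, the first nonzero entry of $z$ is that of $z^*$, so the output is correct. For $z=0$, all $\pi_j$ vanish. Part (d) then returns $\hat z=0$, and the output is $1$, as required. ∎

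We record two further properties. First, large biases are not needed. Every gate has fan-in $O(n/\kappa)$, so a common pool of $O(n/\kappa)$ constant gates can supply all biases through wires of weight $\pm1$.

Second, the circuit uses only $O(\kappa\log\kappa)$ random blocks, each of which fails Lemma 1 with probability at most $1/k$. For $\kappa=\lfloor\frac12\log n\rfloor$, a circuit sampled in polynomial time is thus correct on all inputs with probability $1-o(1)$. The constants in the proof are large, and we have not optimized them.

## IV. Bounds on the Circuit Size for Bounded Weights

The size in Theorem 2 cannot be reduced below order $n/\log n$. This follows from the known communication bound [11], whose short proof we include.

**Lemma 2.** *A circuit of weight size $W$ for COMP has at least $n/\log(nW+1)$ gates.*

*Proof.* At each gate, the weighted sum of the bits of $X$ takes at most $nW+1$ values. If the size $s$ satisfies $(nW+1)^s<2^n$, then two integers $X<X'$ give the same sums at all gates. The circuit then has the same output on $(X,Y)$ and $(X',Y)$ for every $Y$. This is wrong for $Y=X'$. ∎

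**Corollary 2.1.** *For $n\ge2$ and $1\le W\le2^n$, the minimum size of a circuit of weight size $W$ and unrestricted depth for COMP is $\Theta(n/\log(nW))$.*

*Proof.* Lemma 2 gives the lower bound. For $W\le n$, use Theorem 2. For $W>n$, use the block version of (1) with $L=\lfloor\log W\rfloor+1$. ∎

We turn to the functions $\mathbf 1\{X+Y\ge Z\}$ and $\mathbf 1\{X+Y=Z\}$ of three $n$-bit integers. Their defining coefficients are the same signed powers of two as for COMP and EQ. Both have layered circuits of size $O(n/\log n)$ and weight size at most $n$ (see the Appendix).

Our lower bound adapts an extremal-vertex argument of Sauermann and Xu [12], which builds on Linial and Radhakrishnan [9]. We apply it to a product of solution sets of short additions, in place of the Boolean cube. It uses the following theorem.

**Lemma 3 (Alon–Füredi [1]).** *Suppose that $r$ affine functions on $\mathbb R^d$ are all nonzero at the origin, and that every other point of $\{0,1\}^d$ is a zero of at least one of them. Then $r\ge d$.*

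**Theorem 3.** *Suppose that a layered circuit computes $\mathbf 1\{X+Y\ge Z\}$ or $\mathbf 1\{X+Y=Z\}$, and that its first layer has $s$ gates and weight size $W$, where $W\ge1$ is an integer. Then*

$$
s\ge\frac1{4W}\Big\lfloor\frac n{\lfloor\log W\rfloor+2}\Big\rfloor .
$$

*The size, depth and weights of the rest of the circuit are unrestricted.*

*Proof.* Let $L=\lfloor\log W\rfloor+2$, so that $2^{L-1}>W$. Divide the bit positions into $N=\lfloor n/L\rfloor$ windows of $L$ consecutive positions, and set the remaining bits to zero. Let $\Sigma\subseteq\{0,1\}^{3L}$ consist of the expansions of the triples $(P,Q,P+Q)$ with $P,Q\ge0$ and $P+Q<2^L$. Every input in $\Sigma^N$ satisfies $X+Y=Z$.

We first claim that a nonzero linear form on one window, with integer coefficients of absolute value at most $W$, is not constant on $\Sigma$. Let its coefficients on the bits of value $2^i$ be $\alpha_i,\alpha_i',\alpha_i''$, for $0\le i<L$. If the form is constant on $\Sigma$, it vanishes there, because $0\in\Sigma$. The triples $(2^i,0,2^i)$ and $(0,2^i,2^i)$ give $\alpha_i=\alpha_i'=-\alpha_i''$. The triples $(2^i,2^i,2^{i+1})$ then give $\alpha_{i+1}=2\alpha_i$. Thus $|\alpha_{L-1}|=2^{L-1}|\alpha_0|\le W$. This forces all coefficients to vanish and proves the claim.

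To each first-layer gate $\mathbf 1\{a^{\mathsf T}w\ge b\}$, associate the $2W$ equations

$$
a^{\mathsf T}w=c,\qquad c\in\{b-W,\dots,b+W-1\}.
$$

Consider any $w\in\Sigma^N$ and any window. One bit flip in the lowest position of the window makes $X+Y<Z$: clear the bit of $X$ or $Y$ if one of them is $1$, and otherwise set the bit of $Z$. The output changes, so some first-layer gate changes. Hence $w$ satisfies one of our equations that has a nonzero coefficient in this window.

Choose $w^*\in\Sigma^N$ satisfying as few of the $2Ws$ equations as possible, and list those it satisfies as $H_1,\dots,H_r$. For each window $j$, let $h(j)$ be the least index such that $H_{h(j)}$ has a nonzero coefficient in window $j$.

By the claim, we can replace the content of window $j$ by another element of $\Sigma$ so that the left side of $H_{h(j)}$ changes. Fix one such replacement for each $j$. On a set $J$ of at least $N/2$ windows, these changes have the same sign. For $I\subseteq J$, let $w_I\in\Sigma^N$ be the result of making the replacements in $I$.

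Suppose that $I\ne\emptyset$, and let $h=\min_{j\in I}h(j)$. The windows in $I$ with $h(j)>h$ do not affect $H_h$. Those with $h(j)=h$ all move its left side in the same direction. So $w_I$ violates $H_h$. By the choice of $w^*$, the point $w_I$ must then satisfy some equation that $w^*$ violates.

Finally, $w_I$ is an affine function of the indicator vector of $I$. The equations violated by $w^*$ therefore give affine functions on $\mathbb R^J$ that satisfy the hypothesis of Lemma 3. We conclude that $2Ws\ge|J|\ge N/2$. ∎

For constant $W$, this bound is $\Omega(n)$. The Appendix gives a matching ternary circuit.

## V. Conclusion

At unrestricted depth, polynomial weights save only a constant factor over weights $\pm1$ in the size of COMP. Graded matrices achieve this by using the density of the weights to do the work of their magnitude. For layered circuits that compare $X+Y$ with $Z$, constant weights cost at least a logarithmic factor.

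Three questions remain:

- Can graded matrices with the parameters of Theorem 1 be constructed explicitly?
- Does COMP have ternary circuits of size $O(n/\log n)$ in constant depth?
- Does the linear lower bound of Theorem 3 extend to circuits that are not layered?

## Appendix

**Layered circuits for $X+Y\ge Z$ and $X+Y=Z$.** We use standard carry propagation. Split the three integers into $L$-bit digits $X_i,Y_i,Z_i$, starting from the least significant end, and let $D_i=X_i+Y_i-Z_i$. For an initial carry $c_0\in\{-1,0\}$, define

$$
c_i=\big\lfloor(D_i+c_{i-1})/2^L\big\rfloor .
$$

By induction, $c_i\in\{-1,0,1\}$ and

$$
c_i=\Big\lfloor2^{-Li}\Big(c_0+\sum_{j\le i}2^{L(j-1)}D_j\Big)\Big\rfloor .
$$

Hence the last carry is nonnegative exactly when $X+Y-Z+c_0\ge0$.

For each $i$, the first layer contains the six gates $\mathbf 1\{D_i+c\ge c'2^L\}$ with $c\in\{-1,0,1\}$ and $c'\in\{0,1\}$. Their weights have absolute value at most $2^{L-1}$. A constant number of ternary gates computes $c_i$ from these six bits and $c_{i-1}$. Running the recursion for both values of $c_0$ decides both functions with $O(\lceil n/L\rceil)$ gates.

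The choice $L=\lceil\log n\rceil$ gives size $O(n/\log n)$ with weight size at most $n$. The choice $L=1$ gives a ternary circuit of size $O(n)$.
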